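# Targeting Without the Network: Reciprocity and Optimal Treatment Allocation in Sequential Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allocating scarce treatments among strongly interacting agents is difficult, because welfare is then neither submodular nor stable. This paper shows that uncertainty about a shock common to the whole network changes the problem fundamentally. For logit network games with strategic complements, we prove a reciprocity inequality: the effect on everybody of subsidizing a group is within sharp constants of the effect on that group of subsidizing everybody. The constants depend only on the size $\lambda$ of the treatment relative to the scale of the shock. They do not depend on the network, its size, or the strength of the interactions. It follows that ranking agents by their own demand curves attains the fraction $\lambda/(e^\lambda-1)$ of the optimal welfare gain. This fraction is exactly optimal. No rule based on demand curves guarantees more. Under the Small-Set Expansion Hypothesis, guaranteeing more is NP-hard even when the entire network is known. If capacity binds only in expectation, the best attainable fraction for large $\lambda$ rises to order $1/\lambda$. Finally, a two-arm cluster-randomized experiment with no network data suffices to learn a constant-factor optimal policy.

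## 1 Introduction

A microfinance institution that can reach only a few households in a village would like to choose those whose adoption draws in the most neighbors. Finding them seems to require a map of the network, estimates of the peer effects, and the solution of a hard combinatorial problem.

Kitagawa and Wang (2023) formulate this problem for sequential games with a Gibbs stationary distribution. They propose a mean field approximation followed by greedy search. Their analysis assumes Dobrushin's condition, which excludes strong interactions and fails for one of the villages they study. Even under that condition, their bound guarantees the greedy algorithm only a fraction of order $1/N$ of the optimum in a network of $N$ agents. How well a planner can target on a general network has remained open.

We answer this question for a planner who is uncertain about the intercept of the utility function. That is the situation of anyone who estimates a model in some villages and allocates treatment in a new one. Let $\lambda$ be the ratio of the treatment's effect on payoffs to the scale of this uncertainty, and let
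$$\rho(\lambda)=\frac{\lambda}{e^\lambda-1}.$$
For example, $\rho(1/2)\approx0.77$ and $\rho(1)\approx0.58$. Let $V(D)$ be the expected number of additional adopters when the set $D$ is subsidized. Let $\Delta_i$ be the change in agent $i$'s own adoption probability when everybody is subsidized. We prove that, on every network with strategic complements of any strength,
$$\rho(\lambda)\sum_{i\in D}\Delta_i\;\le\;V(D)\;\le\;e^{\lambda}\rho(\lambda)\sum_{i\in D}\Delta_i\qquad\text{for all }D.$$
Thus two counterfactuals determine all $2^N$ welfare gains up to a constant factor. The influential agents are the responsive ones, and this remains true in games with tipping points.

Three further results follow from the method.

1. An index rule attains the fraction $\rho(\lambda)$ of the optimal gain (Theorem 3.3). For subsidies it uses no network data. Under the Small-Set Expansion Hypothesis, this is the exact threshold of approximability, even with the network in hand (Theorem 3.4).
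2. If the planner may use a lottery, the guarantee improves to $(1-e^{-\lambda})/\lambda$. This is optimal up to an absolute constant unless $\mathrm P=\mathrm{NP}$ (Theorem 3.5).
3. Empirical welfare maximization that ignores the network, applied to a cluster-randomized experiment, attains the fraction $e^{-\lambda}$ up to sampling error (Theorem 4.1).

The common shock is an assumption that Kitagawa and Wang do not make, and we give no guarantee for an exactly known intercept. Our lower bounds show that the guarantees must deteriorate as the shock vanishes.

### 1.1 Literature Review

Most guarantees for influence maximization rest on submodularity (Kempe, Kleinberg and Tardos, 2003). Bresler, Koehler and Moitra (2019) establish it for ferromagnetic Ising models in which every external field favors adoption. Chen and Mossel (2024) find near-optimal allocations for constant budgets and bounded degrees below the tree uniqueness threshold. Galeotti, Golub and Goyal (2020) solve linear-quadratic games under a spectral condition. We restrict neither the fields, the budget, the degrees nor the interaction strength.

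For infinitesimal treatments, reciprocity is the classical symmetry of linear response. Lynn and Lee (2016) use susceptibilities to target in a mean field Ising model. Our contribution is a sharp inequality for finite treatments that holds where linear response breaks down. The proof uses a covariance comparison due to Lebowitz (1972) and Newman (1980). Averaging over an external field to control fluctuations is familiar in statistical mechanics (e.g., Aizenman and Wehr, 1990). Sákovics and Steiner (2012) exploit a different adding-up identity to target subsidies in global games. Our results can also be read as a smoothed analysis (Spielman and Teng, 2004) with a single random scalar.

Akbarpour, Malladi and Saberi (2025) and Eckles et al. (2022) study the value of network data in cascade models. Viviano (2025) learns treatment rules under local interference. Viviano and Rudder (2020) design experiments that estimate marginal policy effects when the network is unobserved. Park (2026) uses supermodularity to compute optimal allocations in market equilibrium.

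## 2 Model

### 2.1 Setup

There are $N$ units. Unit $i$ chooses $y_i\in\{0,1\}$, and we write $|y|=\sum_iy_i$ and $y_A=\prod_{i\in A}y_i$. The planner treats a set $D$, and then a common shock $h\in\mathbb R$ is realized. The game has potential
$$\Phi(y;D,h)=\Phi_0(y)+\Psi_D(y)+h|y|,\qquad \Psi_D(y)=\sum_i\sum_{j\in D}s_{ij}y_i+\sum_{\{i,j\}\subseteq D}q_{ij}y_iy_j .$$
Here $s_{ij}$ is the effect of treating $j$ on $i$'s payoff from adopting. The coefficient $q_{ij}=q_{ji}$, with $q_{ii}=0$, strengthens the link between two treated units.

Randomly selected units revise their choices subject to logit errors. The stationary distribution is (Blume, 1993; Mele, 2017)
$$P_{D,h}(y)=e^{\Phi(y;D,h)}/Z(D,h).$$

**Assumption 1 (Strategic Complements).** $\Phi_0:\{0,1\}^N\to\mathbb R$ is supermodular.

The leading case is the *pairwise game* $\Phi_0(y)=\sum_i\alpha_iy_i+\sum_{i<j}\beta_{ij}y_iy_j$, with arbitrary $\alpha_i$ and arbitrarily large $\beta_{ij}\ge0$.

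**Assumption 2 (Bounded Positive Treatment).** $s_{ij},q_{ij}\ge0$, and $\sum_j(s_{ij}+q_{ij})\le\tau$ for every $i$.

We call the treatment a *subsidy* if $\Psi_D(y)=\tau\sum_{i\in D}y_i$.

**Assumption 3 (Common Shock).** $h$ has a positive density $\pi$ with $|\log\pi(h)-\log\pi(h')|\le L|h-h'|$.

The logistic and Laplace densities with scale $1/L$ satisfy this assumption, as does every Student density for some $L$. Gaussian shocks are treated separately below. We set $\lambda=L\tau$ and $\rho=\rho(\lambda)$.

**Running example: microfinance (Banerjee et al., 2013).** In the notation of Kitagawa and Wang, $s_{ii}=\theta_1+X_i'\theta_3$. For $j\ne i$, the coefficients $s_{ij}$, $\beta_{ij}$ and $q_{ij}$ equal $A_Nm_{ij}G_{ij}$ multiplied by $\theta_4$, $\theta_5$ and $\theta_6$, respectively. Assumptions 1 and 2 hold under their sign restrictions together with $\theta_5\ge0$. The shock $h$ is the unknown village-specific part of the intercept $\theta_0$.

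### 2.2 The Planner's Problem

The gain in adoption and its expectation are
$$g_D(h)=\mathbb E_{D,h}|Y|-\mathbb E_{\emptyset,h}|Y|,\qquad V(D)=\int g_D(h)\pi(h)\,dh .$$
With capacity $\kappa$, the optimal gain is $V^*=\max_{|D|\le\kappa}V(D)$. A multiplicative guarantee for the gain implies the same guarantee for total adoption.

For nonempty $A$, let $F_A(h)=\mathbb E_{\emptyset,h}[Y_A]$. We call $F_i=F_{\{i\}}$ the *demand curve* of unit $i$. It gives her adoption probability when everybody faces the price $-h$ and nobody is treated. Each $F_A$ is a distribution function (Appendix A.1). We let $H_A$ be a random *threshold* with this distribution.

## 3 Treatment Allocation

### 3.1 Welfare Approximation

Write $\Psi_D(y)=\sum_Ac_A(D)y_A$, where $A$ ranges over singletons and pairs and $c_A(D)\ge0$.

**Lemma 3.1 (Threshold Representation).** *Under Assumptions 1 and 2, for each $D$ and $A$ there is a random path $H_A^D(t)$, $t\in[0,1]$, with*
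$$H_A^D(0)=H_A,\qquad -\tau\le \tfrac{d}{dt}H_A^D(t)\le0,$$
*such that for every bounded measurable $\varphi\ge0$,*
$$\int\varphi(h)g_D(h)\,dh=\sum_Ac_A(D)\,\mathbb E\int_0^1\varphi\big(H_A^D(t)\big)\,dt.\tag{1}$$

Proofs are in the Appendix. For a subsidy, taking $\varphi=1$ gives $\int g_D=\tau|D|$. All allocations of a given size therefore produce the same gain when it is summed over shocks. The network only decides at which shocks this gain appears, and the lemma confines those shocks to within $\tau$ of the treated units' own thresholds.

For a subsidy, the effect on unit $i$ of treating everybody is
$$\Delta_i=\int[F_i(h+\tau)-F_i(h)]\,\pi(h)\,dh.$$

**Theorem 3.1 (Reciprocity).** *Under Assumptions 1 to 3, for a subsidy and every $D$,*
$$\frac{\lambda}{e^{\lambda}-1}\sum_{i\in D}\Delta_i\;\le\;V(D)\;\le\;\frac{\lambda}{1-e^{-\lambda}}\sum_{i\in D}\Delta_i .$$
*Neither constant can be improved, for any $L$ and $\tau$.*

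Ranking units by $\Delta_i$ therefore attains the fraction $e^{-\lambda}$ of $V^*$. A more cautious index does better and covers general treatments. Define
$$\underline\pi(h)=\int_0^1\min_{[h-\tau t,\,h]}\pi\;dt,\qquad \ell_A=\mathbb E\,\underline\pi(H_A),\qquad \underline V(D)=\sum_Ac_A(D)\,\ell_A .$$

**Theorem 3.2 (Welfare Bounds).** *Under Assumptions 1 to 3, every $D$ satisfies*
$$\underline V(D)\le V(D)\le\underline V(D)/\rho.$$
*If Assumption 3 is replaced by Lipschitz continuity of $\pi$, then*
$$0\le V(D)-\underline V(D)\le\tfrac\tau2\|\pi'\|_\infty\sum_Ac_A(D).$$

### 3.2 Implementation

ALGORITHM 1:

- Step 1. Compute $\ell_i$ from each demand curve $F_i$.
- Step 2. Form the index $I_j=\sum_is_{ij}\ell_i$. For a subsidy, $I_j=\tau\ell_j$.
- Step 3. Treat a set $\hat D$ of $\kappa$ units with the largest indices.

**Theorem 3.3 (Performance Guarantee).** *Suppose Assumptions 1 and 2 hold.*

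1. *Under Assumption 3, if $q=0$, then $V(\hat D)\ge\rho V^*$.*
2. *Under Assumption 3, if $\sum_jq_{ij}\le r s_{ii}$ for all $i$, then $V(\hat D)\ge\rho V^*/(1+r)$.*
3. *For a subsidy and a Gaussian shock with variance $\sigma^2$, $V^*-V(\hat D)\le\kappa\tau^2/(8\sigma^2)$.*

Part 1 allows arbitrary treatment spillovers $s_{ij}$. Part 2 covers the full specification of the running example. We do not claim that its factor $1+r$ is sharp.

Step 1 involves only the untreated game. Under Assumption 3, $\log\underline\pi$ is $L$-Lipschitz and $\underline\pi\le\pi$. Integration by parts gives
$$\ell_i=\int\xi(h)F_i(h)\pi(h)\,dh,\qquad \xi=-\underline\pi'/\pi,\qquad|\xi|\le L.\tag{2}$$
Take $2\varepsilon^{-2}\log(2N/\delta)$ independent draws of $(h,Y)$, with $h\sim\pi$ and $Y\sim P_{\emptyset,h}$. By Hoeffding's inequality, they determine all $\ell_i$ to within $L\varepsilon$ with probability at least $1-\delta$. For a subsidy, the guarantee then falls by at most $2\lambda\varepsilon\kappa$.

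The algorithm thus runs in polynomial time given such draws. They can come from data or from simulation. Simulation takes polynomial time under Dobrushin's condition, and time $\exp(\tilde O(N^{1/3}))$ in general (Liu and Yin, 2026).

Variational approximation is another option. Lemma 3.2 of Kitagawa and Wang bounds the total error in the marginals by $C\sqrt{\mathbb{KL}(Q\|P)}$. That constant cannot be independent of $N$: for $P$ uniform and $Q$ a point mass, the error is $N/2$ and the divergence is $N\log2$. The following version has the necessary factor $\sqrt N$ and does not need Dobrushin's condition.

**Proposition 3.1 (Variational Error).** *Suppose Assumption 1 holds and $\pi$ is bounded. Let $(Q_h)$ be any measurable family of distributions with means $\mu_i(h)$, and let $K=\int\mathbb{KL}(Q_h\|P_{\emptyset,h})\pi(h)\,dh$. Then*
$$\int\sum_i|\mu_i(h)-F_i(h)|\,\pi(h)\,dh\le4\sqrt{\|\pi\|_\infty NK}.$$

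Using $\mu_i$ in (2) therefore lowers the guarantees in parts 1 and 2 by at most $8\lambda\sqrt{\|\pi\|_\infty NK}$. In pairwise games, the best product distribution has divergence $O((N\|\beta\|_F)^{2/3})$ (Jain, Koehler and Risteski, 2019), and it can be approximated by minimum cuts (Koehler, 2019). The loss is then $o(N)$ whenever $\sum_{i,j}\beta_{ij}^2=o(N)$. This includes dense networks at any fixed interaction strength.

### 3.3 Optimality

Algorithm 1 ignores how treated units reinforce one another, so one might expect network data to improve its guarantee. We show that they do not, under a standard complexity assumption. For a set $S$ of vertices, let $\operatorname{cut}(S)$ be the number of edges leaving $S$.

**Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010).** For every $\eta>0$ there is $\delta>0$ such that, given a $d$-regular graph on $n$ vertices, it is NP-hard to distinguish two cases:

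- YES: some set $S$ of $\delta n$ vertices has $\operatorname{cut}(S)\le\eta d|S|$.
- NO: every set $S$ of $\delta n$ vertices has $\operatorname{cut}(S)\ge(1-\eta)d|S|$.

**Theorem 3.4 (Optimality of the Index Rule).** *Fix a subsidy of rational size $\tau>0$, a logistic or Laplace shock with scale $1/L$, and $\varepsilon>0$. Consider pairwise games satisfying Assumption 1.*

1. *No rule, randomized or not, that observes only the demand curves $F_1,\dots,F_N$ guarantees $\mathbb EV(D)\ge(\rho+\varepsilon)V^*$.*
2. *Under the Small-Set Expansion Hypothesis, it is NP-hard to find a feasible $D$ with $V(D)\ge(\rho+\varepsilon)V^*-o(N)$, given the network and all parameters. This holds for games in which $P_{\emptyset,h}$ can be sampled in polynomial time.*

*For a Gaussian shock, both statements hold with $\rho$ replaced by $0$.*

Theorems 3.3 and 3.4 together are our main result: the threshold of approximability is exactly $\lambda/(e^\lambda-1)$. Network data can help in particular games, but they do not improve the worst-case guarantee of an efficient planner. The Gaussian statement explains why part 3 of Theorem 3.3 is additive.

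### 3.4 Capacity in Expectation

A planner who serves many villages may need to respect capacity only on average. She can then choose a lottery over $D$ with $\mathbb E|D|\le\kappa$. Let $V^{**}\ge V^*$ be the largest expected gain of such a lottery.

Suppose $q=0$ and $\pi$ is unimodal, with its mode normalized to $0$. Put $\pi_\downarrow(h)=\pi(\max\{h,0\})$ and
$$\tilde V(D)=\int\pi_\downarrow(h)g_D(h)\,dh-\sum_ic_i(D)\,\mathbb E\big[\pi_\downarrow(H_i)-\pi(H_i)\big].\tag{3}$$
For $z\in[0,1]^N$, let $D_z=\{j:z_j\ge U\}$, where $U$ is a single uniform draw from $(0,1)$.

ALGORITHM 2:

- Step 1. Find $\hat z$ that maximizes $\mathbb E\tilde V(D_z)$ subject to $\sum_jz_j\le\kappa$.
- Step 2. Use the lottery $D_{\hat z}$.

**Theorem 3.5 (Lotteries).**

1. *Suppose Assumptions 1 to 3 hold, $q=0$, and $\pi$ is unimodal. Step 1 is a concave program, solvable to accuracy $\varepsilon$ with $\operatorname{poly}(N,\lambda,1/\varepsilon)$ evaluations of $\tilde V$. Its solution satisfies*
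$$\mathbb EV(D_{\hat z})\ge\frac{1-e^{-\lambda}}{\lambda}V^{**}.$$
2. *For every rational $\lambda>100$, there are a subsidy and a Laplace shock with $L\tau=\lambda$ for which the following is NP-hard in pairwise games: output an explicitly listed feasible lottery with $\mathbb EV(D)\ge(100/\lambda)V^{**}$.*

The exponential loss in $\rho(\lambda)$ is therefore caused by the hard capacity constraint. At $\lambda=5$, a lottery raises the guarantee from $0.03$ to $0.20$, against a stronger benchmark. Unlike Algorithm 1, Algorithm 2 must evaluate the model under counterfactual allocations.

## 4 Learning from a Cluster-Randomized Experiment

Theorem 3.1 can be used without knowing the network, the parameters or the density of the shock.

Consider $n$ independent and identically distributed villages of $N$ units. A village has a type $\omega$, consisting of a supermodular $\Phi_0$ and covariates $X_1,\dots,X_N$. Given $\omega$, its shock satisfies Assumption 3 with a common $L$. An independent fair coin $T_k\in\{0,1\}$ decides whether everybody or nobody in village $k$ receives a subsidy $\tau$. We observe $T_k$, the covariates, and one stationary draw of the outcomes.

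Let $\Pi$ be a countable class of maps from covariates to $\{0,1\}$, with VC dimension $v\ge1$. Any capacity constraint is built into $\Pi$. The value of a policy is $\mathcal V(\phi)=\mathbb E\,V_\omega(\{i:\phi(X_i)=1\})$, which includes all spillovers. Define
$$\hat\phi\in\arg\max_{\phi\in\Pi}\hat\Delta(\phi),\qquad\hat\Delta(\phi)=\frac1n\sum_{k=1}^n\sum_{i=1}^N\phi(X_{ki})(2T_k-1)(2Y_{ki}-1).$$
This is the rule of Kitagawa and Tetenov (2018), computed as if there were no interference.

**Theorem 4.1 (Regret Bound).** *For an absolute constant $C$,*
$$\frac1N\mathbb E\,\mathcal V(\hat\phi)\ge e^{-\lambda}\,\frac1N\sup_{\phi\in\Pi}\mathcal V(\phi)-C\sqrt{v/n}.$$

The guarantee concerns policies that treat part of a village, although the experiment contains no partly treated village.

## 5 Conclusion

With strategic complements and a common shock, the worst-case difficulty of targeting is governed by one number: the size of the treatment relative to the shock. For subsidies, a rule that never looks at the network attains the best guarantee that can be reached efficiently, under the Small-Set Expansion Hypothesis.

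Three questions remain. The first is the exact constant for lotteries. The second is how much of reciprocity survives when influence is asymmetric, so that no potential exists. The third is whether similar bounds hold before the game reaches its stationary distribution.

## Appendix A: Main Results

We use the FKG inequality (Fortuin, Kasteleyn and Ginibre, 1971): under a Gibbs distribution with a supermodular potential, any two increasing functions have nonnegative covariance.

### A.1 Proof of Lemma 3.1

Let $\mathbb E_{h,t}$ denote expectation under the supermodular potential $\Phi_0+t\Psi_D+h|y|$. Put $F_A(h,t)=\mathbb E_{h,t}Y_A$. This function is smooth, with
$$\partial_hF_A=\operatorname{Cov}_{h,t}(Y_A,|Y|),\qquad\partial_tF_A=\operatorname{Cov}_{h,t}(Y_A,\Psi_D).$$
For any $i\in A$, FKG gives $\partial_hF_A\ge\operatorname{Cov}_{h,t}(Y_A,Y_i)>0$. Also, $F_A(h,t)$ tends to $0$ as $h\to-\infty$ and to $1$ as $h\to+\infty$. So $F_A(\cdot,t)$ is a distribution function with a positive density.

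Switching one coordinate from $0$ to $1$ raises $\Psi_D$ by an amount in $[0,\tau]$. Hence $\Psi_D$ and $\tau|y|-\Psi_D$ are both increasing, and FKG gives
$$0\le\partial_tF_A\le\tau\,\partial_hF_A .$$
For $U$ uniform on $(0,1)$, define $H_A^D(t)$ by $F_A(H_A^D(t),t)=U$. This variable has density $\partial_hF_A(\cdot,t)$. By the implicit function theorem, its derivative in $t$ is $-\partial_tF_A/\partial_hF_A\in[-\tau,0]$.

Finally,
$$\partial_t\mathbb E_{h,t}|Y|=\operatorname{Cov}_{h,t}(|Y|,\Psi_D)=\sum_Ac_A(D)\,\partial_hF_A(h,t).$$
Multiplying by $\varphi(h)$ and integrating over $t$ and $h$ gives (1), by Tonelli's theorem. ∎

We record a consequence. Let $f_D(h)=\log Z(D,h)-\log Z(\emptyset,h)$. Then $f_D'=g_D\ge0$, and $f_D$ increases from $0$ to $\sum_Ac_A(D)$. If $\pi$ is absolutely continuous with an integrable derivative, integration by parts gives
$$V(D)=-\int\pi'(h)f_D(h)\,dh.\tag{4}$$

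### A.2 A Scalar Inequality

**Lemma A.1.** *Let $p:[0,1]\to(0,\infty)$ have a $\lambda$-Lipschitz logarithm. Let $p_-(t)=\min_{[0,t]}p$ and $p_+(t)=\max_{[0,t]}p$. Then*
$$\text{(a)}\ \int_0^1p_-\ge\rho\int_0^1p_+,\qquad\text{(b)}\ \int_0^1p\ge\frac{1-e^{-\lambda}}\lambda\int_0^1p_+ .$$

*Proof.* (a) We have $p_+(t)\le e^{\lambda t}p_-(t)$. The first factor increases and the second is nonincreasing. Chebyshev's integral inequality gives
$$\int p_+\le\int e^{\lambda t}dt\int p_-=\rho^{-1}\int p_-.$$

(b) The relatively open set $\{p<p_+\}$ is a countable union of disjoint intervals. Consider one of them, with left endpoint $t_0$ and length $l\le1$. On it, $p_+=p(t_0)$ and $p(t)\ge p(t_0)e^{-\lambda(t-t_0)}$. The ratio of the integrals of $p$ and $p_+$ over this interval is thus at least
$$\frac{1-e^{-\lambda l}}{\lambda l}\ge\frac{1-e^{-\lambda}}{\lambda}.$$
Outside these intervals, $p=p_+$. ∎

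### A.3 Proofs of Theorems 3.1 to 3.3

Given $H_A$, let $p(t)=\pi(H_A-\tau t)$. By Lemma 3.1, $H_A^D(t)\in[H_A-\tau t,H_A]$. Therefore
$$p_-(t)\le\pi\big(H_A^D(t)\big)\le p_+(t).\tag{5}$$

*Theorem 3.2.* Note that $\ell_A=\mathbb E\int p_-$. The first claim follows from (1), (5) and Lemma A.1(a). The second follows from (1), (5) and $p_+(t)-p_-(t)\le\tau t\|\pi'\|_\infty$.

*Theorem 3.1.* With $h\sim\pi$ independent of $H_i$,
$$\Delta_i=\Pr(H_i-\tau\le h<H_i)=\tau\,\mathbb E\int_0^1p.$$
By (1), $V(D)=\tau\sum_{i\in D}\mathbb E\int_0^1\pi(H_i^D(t))\,dt$. Lemma A.1 gives $\int p_-\ge\rho\int p$ and $\int p_+\le\frac{\lambda}{1-e^{-\lambda}}\int p$. Both inequalities now follow from (5). Sharpness is proved at the end of A.5.

*Theorem 3.3.* The function $y_i+y_j-y_iy_j$ is increasing, so FKG gives $F_{\{i,j\}}'\le F_i'+F_j'$. Hence $\ell_{\{i,j\}}\le\ell_i+\ell_j$, and
$$0\le\underline V(D)-\sum_{j\in D}I_j=\sum_{\{i,j\}\subseteq D}q_{ij}\ell_{\{i,j\}}\le r\sum_{i\in D}s_{ii}\ell_i\le r\sum_{i\in D}I_i .$$
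For an optimal $D^*$, Theorem 3.2 then gives
$$\rho V^*\le\underline V(D^*)\le(1+r)\sum_{j\in D^*}I_j\le(1+r)\sum_{j\in\hat D}I_j\le(1+r)V(\hat D).$$
This proves part 2, and part 1 is the case $r=0$. For part 3, $\hat D$ maximizes $\underline V$. Apply the additive bound of Theorem 3.2 with $\|\pi'\|_\infty\le1/(4\sigma^2)$ and $\sum_Ac_A(D^*)\le\tau\kappa$. ∎

### A.4 Proof of Proposition 3.1

Fix $h$ and $w>0$, and write $K_h=\mathbb{KL}(Q_h\|P_{\emptyset,h})$. For any set $A$, the Gibbs variational inequality gives
$$w\sum_{i\in A}\mu_i(h)\le K_h+\log\mathbb E_{\emptyset,h}\,e^{w\sum_{i\in A}Y_i}.$$
The logarithm is the integral over $t\in[0,w]$ of the mean of $\sum_{i\in A}Y_i$ when an extra field $t$ acts on $A$. By FKG, marginals increase in every field. So this mean is at most $\sum_{i\in A}F_i(h+w)$.

Choosing $A=\{i:\mu_i(h)>F_i(h+w)\}$ gives $\sum_i(\mu_i(h)-F_i(h+w))^+\le K_h/w$. The same argument with a negative field gives $\sum_i(F_i(h-w)-\mu_i(h))^+\le K_h/w$. Hence
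$$\sum_i|\mu_i(h)-F_i(h)|\le\frac{2K_h}w+\sum_i[F_i(h+w)-F_i(h-w)].$$
Each bracket has Lebesgue integral $2w$. Integrating against $\pi$ gives the bound $2K/w+2wN\|\pi\|_\infty$. Optimizing over $w$ completes the proof. ∎

### A.5 Proof of Theorem 3.4

**The games.** Take a $d$-regular graph on $n$ vertices, an integer $k$, and a number $h_0$. Replace each vertex $v$ by a group $B_v$ of $m\ge2$ units. Set $\kappa=mk$ and
$$\Phi_0(y)=-h_0|y|-2(\tau+1)\sum_v\sum_{\{i,j\}\subseteq B_v}|y_i-y_j|-\frac{\tau}{md}\sum_{\text{edges }uv}\ \sum_{i\in B_u,\,j\in B_v}|y_i-y_j|.$$
For a graph without edges, we omit the last term here and the cut term below.

Since $|y_i-y_j|=y_i+y_j-2y_iy_j$, this is a pairwise game satisfying Assumption 1. Each $P_{\emptyset,h}$ is a ferromagnetic Ising model with a uniform field. It can therefore be sampled to any inverse polynomial accuracy in polynomial time (Jerrum and Sinclair, 1993; Randall and Wilson, 1999).

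Given $D$, let $x_v=\tau|D\cap B_v|/m\in[0,\tau]$. Define
$$M_x(h)=\max_S\Big\{(h-h_0)|S|+\sum_{v\in S}x_v-\frac\tau d\operatorname{cut}(S)\Big\},\qquad f_x^0=M_x-M_0 .$$
Then $M_0(h)=n(h-h_0)^+$, and $f_x^0(h)=\sum_vx_v$ for $h\ge h_0$. We claim that
$$|f_D(h)-mf_x^0(h)|\le n\log3\qquad\text{for all }h.\tag{6}$$

Profiles that are constant on groups give $Z(D,h)\ge e^{mM_x(h)}$. For the upper bound, fix $y$, let $\bar y_v$ be its mean on $B_v$, and call $v$ *split* if $0<\bar y_v<1$. Evaluate $m$ times the maximand at $S=\{v:\bar y_v\ge U\}$, and average over uniform $U$. We compare the result with $\Phi(y;D,h)$ term by term.

- The average of the first term is $(h-h_0)|y|$.
- The average of the second term is within $\tau m$ per split group of $\Psi_D(y)$.
- The average cut penalty is $(m\tau/d)\sum_{uv}|\bar y_u-\bar y_v|$, which is at most the between-group penalty in $\Phi_0$.

In addition, each split group pays a within-group penalty of at least $2(\tau+1)(m-1)\ge(\tau+1)m$. Thus $\Phi(y;D,h)\le mM_x(h)-m\cdot\#\{\text{split groups}\}$. Summing over $y$,
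$$Z(D,h)\le e^{mM_x(h)}(2+2^me^{-m})^n\le3^ne^{mM_x(h)}.$$
Applying these bounds to $D$ and to $\emptyset$ proves (6).

**Two estimates.** Let $\eta>0$ and $w\in(0,\tau]$, and put $\zeta=2\eta\tau^3/w^2$. Take $m$ large enough that $n\log3\le\eta\kappa$.

(I) *If $|S|=k$ and $\operatorname{cut}(S)\le\eta dk$, then treating the groups in $S$ gives $V(D)\ge\kappa v_1$, where*
$$v_1=\int_{h_0-\tau}^{h_0}\pi-\eta(1+\tau)\|\pi'\|_1.$$
Indeed, for $h\le h_0$,
$$k(h-h_0+\tau)^+-\eta\tau k\le f_x^0(h)\le k(h-h_0+\tau)^+,$$
and $f^0_x(h)=\tau k$ for $h\ge h_0$. By (6), $f_D/\kappa$ is uniformly within $\eta(1+\tau)$ of $\min\{\tau,(h-h_0+\tau)^+\}$. Now apply (4).

(II) *If $|D|\le\kappa$ and $f_x^0(h_0-w)\le\zeta k$, then $V(D)\le\kappa v_0$, where*
$$v_0=\tau\max_{[h_0-w,\,h_0]}\pi+(\zeta+2\eta)\|\pi\|_\infty.$$
Indeed, $g_D\ge0$ has total integral $\tau|D|\le\tau\kappa$. By (6), its integral to the left of $h_0-w$ is $f_D(h_0-w)\le(\zeta+\eta)\kappa$. Its integral to the right of $h_0$ is $\tau|D|-f_D(h_0)\le\eta\kappa$.

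**Choice of constants.** As $h_0\to\infty$, the ratio $\tau\pi(h_0)/\int_{h_0-\tau}^{h_0}\pi$ tends to $\rho$ for logistic and Laplace shocks, and to $0$ for Gaussian shocks. We can therefore fix a large rational $h_0$, then a small rational $w$, and then a small rational $\eta$, such that
$$v_0<(\rho+\varepsilon)v_1.\tag{7}$$
In the Gaussian case, read $0$ for $\rho$.

**Part 1.** Use the graph with $n>\tau/w$ vertices and no edges, and let $k=1$. Assign the $nm$ units to the groups uniformly at random. The demand curves are the same for all units and all assignments. The rule's choice $D$ is therefore independent of the assignment.

Given $D$ with $|D|\le m$, each $x_v$ has mean at most $\tau/n<w$ and variance at most $\tau^2/m$. As $m\to\infty$, all $x_v$ are below $w$ with probability tending to one, and then $f_x^0(h_0-w)=0$. In every case, $V(D)\le\kappa\tau\|\pi\|_\infty$. By (II), the rule's expected gain is at most $\kappa(v_0+o(1))$ for some assignment. By (I), $V^*\ge\kappa v_1$. Part 1 follows from (7).

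**Part 2.** Take $\delta$ from the hypothesis for this $\eta$. Set $k=\delta n$, which we may assume is at least $2$. The group size $m$ is then a constant, and $\kappa=\delta N$.

Consider a NO instance, and let $e(S)$ be the number of edges inside $S$. Every set of $k$ vertices has $2e(S)\le\eta dk$, and hence so does every smaller set. For $k<|S|\le\tau k/w$, averaging over the $k$-subsets of $S$ gives
$$2e(S)\le\eta dk\,\frac{|S|(|S|-1)}{k(k-1)}\le2\eta dk\,\tau^2/w^2 .$$
Let $D$ be feasible, so that $\sum_vx_v\le\tau k$. At $h=h_0-w$, sets with $|S|>\tau k/w$ have a negative maximand. Every other set has maximand at most
$$\tau|S|-\frac\tau d\operatorname{cut}(S)=\frac{2\tau e(S)}d\le\zeta k.$$
Thus every feasible $D$ has $f_x^0(h_0-w)\le\zeta k$.

In a YES instance, $V^*\ge\kappa v_1$ by (I). By (7), for large $N$, an allocation with the stated guarantee has $V(D)>\kappa v_0$. By (II), it then has $f_x^0(h_0-w)>\zeta k$. One minimum cut computes $f_x^0(h_0-w)$, and so distinguishes the two cases. ∎

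**Sharpness in Theorem 3.1.** Use a single group and a Laplace shock, and treat a fraction $x/\tau$ of the units. By (4) and (6), $V(D)/m\to\int_{h_0-x}^{h_0}\pi$ as $m\to\infty$. The case $x=\tau$ and symmetry give $\Delta_i\to\int_{h_0-\tau}^{h_0}\pi$. Letting $m\to\infty$ and then $x\to0$,
$$\frac{V(D)}{\sum_{i\in D}\Delta_i}\longrightarrow\frac{\tau\pi(h_0)}{\int_{h_0-\tau}^{h_0}\pi}.$$
The limit is $\lambda/(e^\lambda-1)$ at $h_0=\tau$, and $\lambda/(1-e^{-\lambda})$ at $h_0=0$. ∎

### A.6 Proof of Theorem 3.5

**Part 1.** The surrogate (3) keeps a supermodular part of $V$ and linearizes the remainder, in the spirit of Narasimhan and Bilmes (2005). By (1) with $\varphi=\pi_\downarrow$,
$$\tilde V(D)=\sum_ic_i(D)\,\mathbb E\int_0^1\big[\pi_\downarrow(H_i^D(t))-\pi_\downarrow(H_i)+\pi(H_i)\big]dt .$$
The bracket equals $\pi(H_i)$ if $H_i\le0$, and $\pi_\downarrow(H_i^D(t))$ otherwise. By unimodality, in both cases it is the running maximum of $p(t)=\pi(H_i^D(t))$. The path has speed at most $\tau$, so $\log p$ is $\lambda$-Lipschitz. Lemma A.1(b) yields
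$$\frac{1-e^{-\lambda}}\lambda\tilde V(D)\le V(D)\le\tilde V(D).\tag{8}$$

Next we show that $\tilde V$ is supermodular. The second term of (3) is additive in $D$. Integrating by parts, the first term equals $\int_0^\infty(-\pi'(h))f_D(h)\,dh$, and $-\pi'\ge0$ on this range. Moreover, $f_D(h)$ is the value at $z=\mathbf 1_D$ of
$$\log\mathbb E_{\emptyset,h}\exp\Big(\sum_jz_j\sum_is_{ij}Y_i\Big).$$
The mixed partial derivatives of this function are covariances of increasing functions, so they are nonnegative by FKG.

For a supermodular $\tilde V$, the map $z\mapsto\mathbb E\tilde V(D_z)$ is concave. Also, $D_z$ maximizes $\mathbb E\tilde V$ among all lotteries with marginals $z$, and a supergradient requires $N+1$ evaluations (Lovász, 1983). Assumption 3 implies $\|\pi\|_\infty\le L/2$, so $0\le\tilde V\le\lambda N/2$. Projected supergradient ascent therefore gives the stated complexity. Since $D_{\hat z}$ maximizes $\mathbb E\tilde V$ over all feasible lotteries, (8) gives the guarantee.

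**Part 2.** We reduce from Label Cover. An instance is a $d$-regular bipartite graph with $n$ vertices on each side and a map $p_e:[Q]\to[Q]$ for each edge. A labeling satisfies $e=(u,v)$ if $p_e$ sends the label of the left vertex $u$ to the label of $v$.

For every $\eta>0$ there is $Q$ such that the following cases are NP-hard to distinguish (Arora et al., 1998; Raz, 1998; Feige, 1998):

- YES: some labeling satisfies all edges.
- NO: no labeling satisfies more than a fraction $\eta$ of the edges.

The usual biregular instances are given equal sides by replicating vertices, which preserves both cases.

*The game.* Let $R=\lfloor\lambda/2\rfloor-1$ and $\eta=R^{-2}$. Create a *label unit* for each vertex and each label, and $R$ *followers* for each left vertex. Then $N=(2Q+R)n$. Put $L=n/N$, $\tau=\lambda/L$ and $\kappa=2n$, and let $\pi(h)=\frac L2e^{-L|h|}$.

A left label unit $(u,a)$ *requires* all followers of $u$. It also requires $(v,p_e(a))$ for every edge $e=(u,v)$. Define the supermodular pairwise potential
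$$\Phi_0(y)=-\frac\tau2\sum_{\text{label units }i}y_i-2\tau N\sum_{i\text{ requires }j}y_i(1-y_j).$$

Let $y^D(h)$ maximize $\Phi(\cdot\,;D,h)$. It is all zeros for $h<-\tau$ and all ones for $h>\tau/2$. In between, any profile that violates a requirement has negative potential. So $y^D(h)$ never violates a requirement.

Without treatment, nobody adopts for $h<0$, and exactly the followers adopt for $0<h<\tau/2$. Under any $D$, all followers adopt for $h>0$. Thus $g^0_D(h)=|y^D(h)|-|y^\emptyset(h)|$ is nonnegative almost everywhere. It is the derivative of the difference of the maximized potentials, so it integrates to $\tau|D|$.

Let $V^0(D)=\int g_D^0\,\pi$. Since $0\le\log Z-\max\Phi\le N\log2$ and $\|\pi'\|_1=L$, equation (4) gives
$$|V(D)-V^0(D)|\le n\log2.\tag{9}$$

*YES instances.* Treat the $2n$ label units of a satisfying labeling, and let $-1/L<h<0$. A treated right label contributes $h+\tau/2>0$ to the potential. A treated left label together with its followers contributes $\tau/2+(R+1)h>0$. Every other label contributes a negative amount. So the maximizer consists of the treated labels and all followers. Hence
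$$V^0(D)\ge(R+2)\,n\,\frac{1-e^{-1}}2\ge0.15\lambda n,\qquad V^{**}\ge(0.15\lambda-1)n .$$

*NO instances.* Fix any $D$, and let $T$ be the set of adopting label units in $y^D(h)$. Switching off $T$ violates no requirement. Optimality therefore gives $(\tau/2-h)|T|\le\tau|D|$. For $0<h\le\tau/4$, it follows that $g_D^0=|T|\le4|D|$.

For $h<0$, it follows that $|T|\le2|D|$. Let $b$ be the number of left vertices with a label in $T$. At most $|T|/R$ right vertices have more than $R$ labels in $T$. So at least $db-d|T|/R$ edges join those $b$ vertices to right vertices with at most $R$ labels in $T$.

Give each vertex a uniformly random label from among its labels in $T$, if it has any. Because the requirements hold, each of those edges is satisfied with probability at least $1/R$. Hence $(db-d|T|/R)/R\le\eta dn$, that is, $Rb\le|T|+n$. At $h<0$, a follower adopts only if it is treated or required. Therefore
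$$g_D^0\le|T|+|D|+Rb\le5|D|+n .$$

The range $h>\tau/4$ contributes at most $\tau|D|\pi(\tau/4)=\frac\lambda2e^{-\lambda/4}|D|\le|D|$ to $V^0(D)$. Altogether, $V^0(D)\le6|D|+n$. Every feasible lottery thus has $\mathbb EV^0\le13n$.

In a YES instance, a lottery with the stated guarantee has $\mathbb EV\ge14n$. By (9), it has $\mathbb EV^0>13.3n$. Minimum cuts on a grid of values of $h$ compute $\mathbb EV^0$ to within $n/10$ in polynomial time. This distinguishes the two cases. ∎

### A.7 Proof of Theorem 4.1

Randomization gives $\mathbb E[(2T_k-1)(2Y_{ki}-1)\mid\omega_k]=\Delta_i(\omega_k)$. So $\hat\Delta(\phi)$ is unbiased for $\Delta(\phi)=\mathbb E\sum_i\phi(X_i)\Delta_i(\omega)$. Applying Theorem 3.1 given $\omega$ and averaging,
$$\rho\,\Delta(\phi)\le\mathcal V(\phi)\le e^\lambda\rho\,\Delta(\phi).$$
Let $E=\sup_\phi|\hat\Delta(\phi)-\Delta(\phi)|$. For every $\phi\in\Pi$,
$$\mathcal V(\hat\phi)\ge\rho\,\Delta(\hat\phi)\ge\rho\,\Delta(\phi)-2E\ge e^{-\lambda}\mathcal V(\phi)-2E .$$

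For each fixed $i$, the summands of $\hat\Delta$ are independent and identically distributed across villages. Each is a sign multiplied by an indicator from a class of VC dimension $v$. The maximal inequality for VC classes bounds the expected uniform deviation of their average by $C'\sqrt{v/n}$ (see, e.g., Kitagawa and Tetenov, 2018). Summing over $i$ gives $\mathbb EE\le C'N\sqrt{v/n}$. ∎
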